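# Channel capacity determines the cost of long-horizon planning in Markov decision processes with bounded branching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a generative model in Markov decision processes with $K$ actions and at most $N$ successors per state-action pair. For every fixed transition kernel, we determine the exact exponential growth rate of the sample complexity in the horizon, in the worst case over rewards and initial states. This rate is $\mathcal E$, the per-step Shannon capacity of the channel from policies to the states they reach. Estimating the $H$-step value to a fixed accuracy below $1/2$ takes $e^{\mathcal EH+o(H)}$ calls. With discount factor $\gamma$, the exponent of $1/\epsilon$ for finding an $\epsilon$-optimal action with probability $1-\epsilon$ is $(\mathcal E+o(1))/\log(1/\gamma)$ as $\gamma\to1$. The upper bounds are attained by a planner that does not know the kernel, and the lower bounds hold even when the kernel is known. The lower-order terms depend on $K$, $N$ and the kernel.

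## 1 Introduction

### 1.1 Problem formulation

We work with a Markov decision process (MDP) that has a countable state space, $K$ actions, rewards in $[0,1]$ and a transition kernel $P$. Each distribution $P(x,u,\cdot)$ is supported on at most $N$ states. One call to the *generative model* at $(x,u)$ returns a fresh sample of the reward and the next state. States can be tested for equality. We write $M:=\max(2,KN)$, and all logarithms are natural.

For $\gamma\in(0,1]$, let $V_H(x)$ be the largest expectation of $\sum_{t<H}\gamma^tr_t$ from state $x$. Let $Q_H(x,u)$ be the same quantity when the first action is $u$. For $\gamma<1$ their limits are $V^*$ and $Q^*$, and $u$ is *$\epsilon$-optimal* at $x$ if $Q^*(x,u)\ge V^*(x)-\epsilon$.

Our question is how hard planning is under a *given* kernel $P$. We use two measures.

- $n_H(P,\epsilon)$ is the least budget of calls that suffices to estimate the undiscounted value $V_H(x_0)$ within $\epsilon$, with probability $2/3$.
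- $n_\gamma(P,\epsilon)$ is the least budget that suffices to find an $\epsilon$-optimal action at $x_0$ with probability $1-\epsilon$.

In both cases the algorithm may be tailored to $P$, but it must succeed for all rewards and all initial states $x_0$.

### 1.2 Related work

Sparse sampling [2] showed that the cost of planning at one state need not depend on the size of the state space. Later bounds are stated through a branching factor $\kappa$, which enters the exponent of $1/\epsilon$ as $\log\kappa/\log(1/\gamma)$. Its worst-case value is $K$ for deterministic systems [3] and open-loop planning [4]. It is $KN$ in the analysis of closed-loop planning with a full model [5].

Our starting point is the StOP algorithm of Szörényi, Kedenburg and Munos [1]. It uses only a generative model and has exponent $2+\log\kappa/\log(1/\gamma)+o(1)$ with $\kappa\le KN$. Those authors asked how a planner can profit from structure in the transition probabilities. They examined several cases: $\kappa\le K$ for deterministic transitions, $\kappa=1$ when only the first action can be chosen, and $\kappa=KN$ in the worst case. They described the last rate as minimax optimal. Their $\kappa$ comes from the analysis of one algorithm, which leaves open what property of a kernel really sets the cost.

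TrailBlazer [6] improves the worst-case exponent to $\max(2,\log(KN)/\log(1/\gamma))$, and the bound for MDP-GapE [7] also grows like $(KN)^H$. Graph search [8] benefits from paths that lead to the same state. Multilevel Monte Carlo gives a cost polynomial in $1/\epsilon$ without any bound on $N$ [9]. Belomestny [10] finds exact exponents for classes of kernels that are regular in a Euclidean state, and shows that noise can lower them. Coverability gives polynomial bounds when a suitable class of value functions is supplied [11]. None of these results gives a matching rate for each kernel.

The capacity of the channel from action sequences to a later state is known as *empowerment* [12, 13], and it is used as an intrinsic reward. We need its closed-loop version. A related mutual information has been proposed as an empirical measure of task difficulty [14].

Our proofs borrow several tools:

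- sharing samples between policies [15, 1];
- rejection sampling with common proposals [16];
- wealth-weighted mixtures from universal portfolios [17];
- potential-based reward shaping [18];
- recursion over accuracy levels, as in [9];
- the likelihood-ratio sets of channel coding [19].

### 1.3 The main results of the paper

The *capacity* of a finite family $(P_a)$ of distributions on a finite set is

$$\max_w\sum_aw(a)\,\mathrm{KL}\Big(P_a\,\Big\|\,\sum_{a'}w(a')P_{a'}\Big)=\min_\mu\max_a\mathrm{KL}(P_a\|\mu),\tag{1}$$

where $w$ and $\mu$ range over probability distributions. The equality is the redundancy-capacity theorem [20, Section 13.1].

An $L$-step policy $\pi$ selects an action as a function of the time and the current state. Let $P_L^\pi(x,\cdot)$ be the law of the state it reaches from $x$ after $L$ steps. Let $\mathcal E_L(x)$ be the capacity of the family $(P^\pi_L(x,\cdot))_\pi$, and put $\mathcal E_L:=\sup_x\mathcal E_L(x)$.

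The right side of (1), the chain rule and data processing give $\mathcal E_{L+L'}\le\mathcal E_L+\mathcal E_{L'}$. Hence the *empowerment rate*

$$\mathcal E:=\lim_{L\to\infty}\frac{\mathcal E_L}{L}=\inf_L\frac{\mathcal E_L}{L}\in[0,\log K]$$

exists. Our main result says that $e^{\mathcal E}$ is the true branching factor of $P$.

**Theorem 1.** *Let $P$ be any kernel with $K$ actions and at most $N$ successors per state-action pair.*

*(a) For every $\epsilon\in(0,1/2)$,*
$$\lim_{H\to\infty}\frac{\log(1+n_H(P,\epsilon))}{H}=\mathcal E .$$

*(b) For every $\gamma\in(0,1)$ and $L\ge1$, the lower and upper limits of $\log(1+n_\gamma(P,\epsilon))/\log(1/\epsilon)$ as $\epsilon\to0$ lie between*
$$\frac{\mathcal E}{\log(1/\gamma)}-1\qquad\text{and}\qquad\frac{(\mathcal E_L+4)/L}{\log(1/\gamma)}+q,$$
*where $q$ depends only on $K,N,L$. In particular, both are $(\mathcal E+o(1))/\log(1/\gamma)$ as $\gamma\to1$.*

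The following cases illustrate the theorem.

- **No structure.** We always have $\mathcal E_L\le L\log K$, so the factor $N$ disappears from the leading term. For $N\ge2$ and $\gamma$ close to 1, the worst-case rates in [1, 6] are therefore not minimax.
- **Deterministic transitions.** Here $\mathcal E_L(x)$ is the logarithm of the number of states reachable in exactly $L$ steps. So $e^{\mathcal E}$ is the growth factor of the reachable set.
- **A single decision.** If the action matters only at the first step, then $\mathcal E_L\le\log K$ and $e^{\mathcal E}=1$.
- **Noisy actions.** Let the state be the string of executed actions, and let each command pass through a memoryless channel. Then $\mathcal E$ is the capacity of that channel: subadditivity gives one inequality, and independent commands give the other. With two actions that are swapped with probability $0.1$, the branching factor is about $1.445$, while $K=2$ and $KN=4$. Noise makes this problem exponentially easier than its deterministic version.
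- **Uncontrolled randomness.** Suppose that one state component evolves autonomously, and that the other can reach only $e^{o(L)}$ values in $L$ steps, uniformly in the start. In (1), take $\mu$ to be the law of the first component times the uniform law on the second. This gives $\mathcal E=0$, although exponentially many states may be reachable.

### 1.4 The structure of the paper

Section 2 presents the planner and Section 3 states its guarantees. Section 4 concerns running time, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 ChOP: Channel-Optimal Planning

### 2.1 Planning trees

A *$(K,M,c)$-tree* of depth $h$ is a finite rooted tree whose leaves are all at depth $h$. Each inner node $x$ has at most $M$ children and between 1 and $K$ actions. Each action $a$ has a real reward $r(x,a)$ and a distribution on the children of $x$. At every node, these distributions have capacity at most $c$.

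A *policy* $\pi$ picks one action at each inner node. It induces a law $P^\pi$ for the final leaf $Y$, and it collects a total reward $r^\pi(Y)$ on the way. For a function $f$ on the leaves, let

$$\Phi(f):=\max_\pi\mathbb E^\pi[r^\pi(Y)+f(Y)],$$

and let $\Phi_x(f)$ be the same quantity for the subtree at $x$. The map $\Phi$ is monotone and 1-Lipschitz in the supremum norm.

A tree is *normalized* if $\max_ar(x,a)=0$ at every inner node. In that case $\Phi_x(0)=0$, and $0\le f\le1$ implies $0\le\Phi_x(f)\le1$.

Given $f$, define the shaped rewards $r_f(x,a):=r(x,a)+\mathbb E[\Phi_y(f)\mid x,a]-\Phi_x(f)$, where $y$ is the next node. They are normalized, and telescoping gives

$$\mathbb E^\pi[r_f^\pi(Y)]=\mathbb E^\pi[r^\pi(Y)+f(Y)]-\Phi(f).\tag{2}$$

For $\alpha>0$, write $\Phi^{f,\alpha}$ for the value map with rewards $r_f/\alpha$. Then

$$\Phi(f+\alpha g)=\Phi(f)+\alpha\,\Phi^{f,\alpha}(g).\tag{3}$$

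A *$\xi$-solver* for a known tree is a randomized algorithm with query access to an unknown function $f$ from the leaves to $[0,1]$. It must return $\Phi(f)$ within $\xi$ with probability $2/3$. Let $W_{K,M,c}(h,\xi)$ be the least positive integer $W$ such that every $(K,M,c)$-tree of depth $h$ has a $\xi$-solver that makes at most $W$ queries.

### 2.2 The algorithm

ChOP has one parameter, $L$. Put

$$K':=K^{M^L},\qquad M':=M^L,\qquad\xi:=1/\log_2M'.$$

The integers $\Lambda$ and $R$ below depend only on $K,N,L$. They are fixed in Appendix C, together with the sample size $n_0$.

**The empirical model.** The first time ChOP needs a state, it samples each action there $n_0$ times and stores the empirical transition law and mean reward. It uses the generative model in no other way.

**The tree.** ChOP views the empirical MDP $L$ steps at a time. A node is a sequence of states $(x_0,x_L,\dots,x_{jL})$, and its actions are the $L$-step policies from its last state. The reward of such an action is the expectation of $\sum\gamma^tr_t$ over the times $t<H$ that it covers. All routes to the same state after $L$ steps lead to the same child. Each node has at most $K'$ actions and $M'$ children.

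The tree has depth $s\Lambda$, where $s:=\lceil H/(L\Lambda)\rceil$, and its leaves have value 0. We cut it into *segments* of depth $\Lambda$. Put $e_{i,n}:=H(1+\xi)^i2^{-n}$.

---

**Algorithm 1** $\mathtt{Estimate}(x,n)$, for a node $x$ with $i$ layers of segments below it

1. If $i=0$ or $n=0$, return 0.
2. Read the segment rooted at $x$, and let $\Phi$ be its value map. Let $c$ be the largest capacity of its nodes, rounded up to an integer. Put $e:=e_{i-1,n}$.
3. Repeat the following $R$ times, independently.
   - Set $f(y):=\mathtt{Estimate}(y,n-1)-3e$ at **every** leaf $y$ of the segment.
   - Run a $(\xi/6)$-solver for $\Phi^{f,6e}$ with at most $W_{K',M',c}(\Lambda,\xi/12)$ queries. When it first queries a leaf $y$, answer $(\mathtt{Estimate}(y,n)-f(y))/(6e)$, clipped to $[0,1]$.
   - If the solver returns $z$, record $\Phi(f)+6ez$.
4. Return the median of the recorded numbers.

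---

To estimate $Q_H(x_0,u)$, ChOP keeps at the root only the policies that start with $u$. It returns the median of $O(\log(2K/\delta))$ runs of $\mathtt{Estimate}$ at the root, with $n:=\lceil\log_2(2H(1+\xi)^s/\epsilon)\rceil$.

## 3 Analysis

The main difficulty is to show that cheap solvers exist.

**Theorem 2.** *For all fixed $K\ge1$, $M\ge2$, $c\ge0$ and $\xi>0$, we have $W_{K,M,c}(h,\xi)\le e^{ch+o(h)}$ as $h\to\infty$.*

It is essential that the rate involves neither $K$ nor $M$. A union bound over actions would cost a factor of about $\log K'=M^L\log K$ per level of ChOP's tree, which is no better than expanding that level in full.

The proof, in Appendix B, shows that any rate above $c$ can be lowered. We maintain a sequence of lower estimates of increasing accuracy and cost. A shared sample of about $e^{ch}$ leaves suffices to simulate any one policy with high probability, but maximizing over policies on that sample would overfit.

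We therefore mix the policies, weighting each by its performance at the *cheaper* accuracy levels. The logarithmic regret of this mixture does not grow with the number of levels. So some level must improve on what the assumed solver achieves at the same cost. A quadratic potential then shows that these small gains accumulate with depth.

Theorem 2 yields the following guarantee, proved in Appendix C.

**Theorem 3.** *For all $K,N,L$ there are constants $A,q$ with the following property. Take any MDP as in Section 1.1, any $H\ge1$, $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, ChOP estimates every $Q_H(x_0,u)$ within $\epsilon$ and makes at most*

$$A\,(H/\epsilon)^q\,\exp\!\Big(\frac{\mathcal E_L+4}{L}\,H\Big)\log^2(2/\delta)$$

*calls. The supremum defining $\mathcal E_L$ may be restricted to the states reachable from $x_0$.*

ChOP uses no knowledge of $P$ or of $\mathcal E_L$. If $L$ grows slowly enough with $H$, or with $1/(1-\gamma)$, one planner attains the rates of Theorem 1 for all kernels with the given $K$ and $N$.

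Structure in the rewards can be exploited too. Let $\mathcal E_L^\Delta$ be defined like $\mathcal E_L$, but with only $\Delta$-optimal actions allowed.

**Corollary 4.** *Fix $\gamma<1$, $\Delta>0$ and $L$. With probability $1-\delta$, a variant of ChOP finds an $\epsilon$-optimal action after at most*
$$(1/\epsilon)^{\,q+\frac{(\mathcal E^\Delta_L+4)/L}{\log(1/\gamma)}+o(1)}\log^2(2/\delta)$$
*calls, as $\epsilon\to0$.*

The lower bounds of Theorem 1 are proved in Appendix D.

## 4 Efficiency

The solvers in Algorithm 1 act on normalized trees of constant size. Truncating their rewards at $-1$ does not change $\Phi$ on $[0,1]$-valued inputs. The truncated trees form a compact set, on which $\Phi$ is uniformly continuous.

The slack between $\xi/12$ and $\xi/6$ therefore lets us round the tree to a finite net and the query answers to a finite grid. Only finitely many solvers are then needed, and they can be stored in a table. So the number of arithmetic operations and state look-ups also obeys the bound of Theorem 3, with a larger $A$. We do not estimate the constants, and we do not propose ChOP for practical use.

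## 5 Concluding remarks

For kernels with bounded branching, the exponential cost of long-horizon planning is set by the information that a policy can transmit to the future state. The numbers of actions and successors affect the rate only through this quantity.

Three questions remain. First, at a fixed $\gamma$ our bounds do not determine the exact exponent of $1/\epsilon$. Second, our lower-order terms depend on $N$, so infinite $N$ is not covered. Third, the proof compares the estimates with one fixed optimal policy, so it does not apply as it stands to two-player games.

---

## A Likelihood ratios and shared samples

Put $\omega_M(h):=1+\sqrt{h\,(2+\log^2((h+1)M))}$, which is $o(h)$.

**Lemma 5.** *Consider a tree of depth $h$ with at most $M$ children per node, whose nodes at depth $i$ have capacity at most $c_i$. There is a law $\mu$ on the leaves such that, for every policy $\pi$,*

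$$\mathbb E^\pi\Big[\Big(\log\frac{P^\pi(Y)}{\mu(Y)}-\sum_{i<h}c_i\Big)_+\Big]\le\omega_M(h).$$

*Proof.* At each node, take a minimizer in (1) and mix it with the uniform law on the children, giving the latter weight $1/(h+1)$. Let $\mu$ be the product of these laws along paths.

Under $\pi$, the log-likelihood ratio is a sum of $h$ increments. The $i$-th has conditional mean at most $c_i+\log(1+1/h)$. It never exceeds $\log((h+1)M)$. By Markov's inequality, it is below $-t$ with conditional probability at most $e^{-t}$. Its conditional second moment is therefore at most $2+\log^2((h+1)M)$.

The conditional means sum to at most $\sum c_i+1$. Bounding the remaining martingale by its $L^2$ norm gives the claim. ∎

**Lemma 6.** *Given $M,c$ and $\sigma,\beta>0$, there is an $\ell$ with the following property. In every $(K,M,c)$-tree of depth $\ell$, one can jointly draw a set $S$ of leaves and, for each policy $\pi$, a leaf $Y^\pi\sim P^\pi$, so that*

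$$2(|S|+1)\le e^{(c+\sigma)\ell}\quad\text{always},\qquad\mathbb P[Y^\pi\notin S]\le\beta\quad\text{for each }\pi.$$

*Proof.* Take $\mu$ from Lemma 5. Put $G:=e^{(c+\sigma/2)\ell}$ and $\nu^\pi:=\min(P^\pi,G\mu)$. By Markov's inequality, the total mass $|\nu^\pi|$ is at least $1-2\omega_M(\ell)/(\sigma\ell)$.

Draw $\lceil\ell G\rceil$ independent pairs $(Y_i,\theta_i)\sim\mu\otimes\mathrm{Unif}[0,1]$, and let $S$ be the set of the $Y_i$. Policy $\pi$ accepts index $i$ if $\theta_iG\mu(Y_i)\le\nu^\pi(Y_i)$. Each index is accepted with probability $|\nu^\pi|/G$. Given that one is accepted, the first accepted leaf has law $\nu^\pi/|\nu^\pi|$. Keep this leaf as $Y^\pi$ with probability $|\nu^\pi|$.

The resulting sub-probability law is at most $P^\pi$ pointwise. Its mass is at least $|\nu^\pi|(1-e^{-\ell|\nu^\pi|})$. If no leaf is kept, draw $Y^\pi$ from the normalized remainder of $P^\pi$. Both claims hold once $\ell$ is large. ∎

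## B Proof of the tree bound (Theorem 2)

Fix $K,M,c$, write $W$ for $W_{K,M,c}$, and let

$$b:=\sup_{\xi>0}\ \limsup_{h\to\infty}\frac1h\log W(h,\xi)\le\log M.$$

Suppose, for a contradiction, that $b>c$. We choose constants in the following order. None of them depends on the accuracy or on the depth.

1. Put $\sigma:=(b-c)/3$, $k:=\lceil(\log M)/\sigma\rceil$ and $\beta:=1/(4k)$.
2. Take $\ell$ from Lemma 6. Put $J:=K^{M^\ell}$, which bounds the number of policies in a tree of depth $\ell$.
3. Take an integer $p$ so large that $\rho:=8k/p$ satisfies $\rho\le1/4$ and
$$\log\frac1{4\rho}>2k\log J+\frac12\log\Big(1+\frac1\rho\Big)+3.\tag{4}$$
4. Put $\lambda:=1-1/p$, $m:=16p$, $\tau:=\rho/m$ and $\zeta:=(\tau/(3m))^2$. Note that $\zeta\le1/p$.

### B.1 Mixing policies across accuracy levels

Consider a normalized $(K,M,c)$-tree whose depth $\Lambda$ is a multiple of $\ell$, and cut it into *blocks* of depth $\ell$. Let $0\le g_1\le\dots\le g_T\le1$ be functions on its leaves. In the following procedure every recursive call uses fresh randomness.

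---

**Algorithm 2** $\mathtt{Mix}(x,t)$, for a node $x$ whose depth is a multiple of $\ell$

1. If $t=0$, return 0. Otherwise, if $x$ is a leaf, return $g_t(x)$.
2. Set $w(\pi):=1$ for each policy $\pi$ of the block rooted at $x$.
3. For rounds $i=1,\dots,t$:
   - Draw $S$ and $(Y^\pi)_\pi$ afresh, as in Lemma 6.
   - At each leaf $y$ of the block, set $z(y):=\mathtt{Mix}(y,i)$ if $y\in S$, and $z(y):=\mathtt{Mix}(y,i-1)$ otherwise.
   - Set $u_i(\pi):=e^{r^\pi(Y^\pi)/\tau}z(Y^\pi)$ and $Z_i:=\sum_\pi w(\pi)u_i(\pi)\big/\sum_\pi w(\pi)$.
   - Multiply each $w(\pi)$ by $\rho+u_i(\pi)$.
4. Return $Z_t$.

---

The rewards are nonpositive, so all outputs lie in $[0,1]$. Write $\mathtt{Mix}_t$ for the output of $\mathtt{Mix}(\text{root},t)$.

**Lemma 7.**

*(i) Computing $\mathtt{Mix}_t$ queries $g_i$ at most $e^{(c+\sigma)\Lambda}M^{\ell(t-i)}$ times for $i\le t$, and never for $i>t$.*

*(ii) $\mathbb E[\mathtt{Mix}_t]\le\Phi(g_t)+\tau$.*

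*(iii) For every policy $\pi$ of the whole tree,*
$$\sum_{t=1}^T\mathbb E\log(\rho+\mathtt{Mix}_t)\ge\sum_{t=1}^T\mathbb E^\pi\log(\rho+g_t(Y))+\frac T\tau\mathbb E^\pi[r^\pi(Y)]-\frac\Lambda\ell\Big(\log J+\beta\log\Big(1+\frac1\rho\Big)\Big).$$

*Proof.* (i) Charge $M^{\ell i}$ for a query to $g_i$. Suppose that, for all $i$, a call of index $i$ at a leaf of a block costs at most $\chi M^{\ell i}$. Then round $i$ at the root of the block costs at most $(|S|+1)\chi M^{\ell i}$. Summing over $i\le t$ gives at most $e^{(c+\sigma)\ell}\chi M^{\ell t}$. Induct over the $\Lambda/\ell$ layers of blocks.

(ii) Let $U_t(x):=\max_\pi\mathbb E^\pi[e^{r^\pi(Y)/\tau}g_t(Y)]$ in the subtree at $x$, with $U_0:=0$. This is nondecreasing in $t$. We claim that $\mathbb E[\mathtt{Mix}(x,t)]\le U_t(x)$.

By induction, in round $t$ the conditional mean of $z(y)$ given $S$ and $(Y^\pi)_\pi$ is at most $U_t(y)$. Since $Y^\pi\sim P^\pi$, it follows that $\mathbb E[u_t(\pi)]\le U_t(x)$ for each block policy. The weights used in round $t$ are independent of that round, so the claim follows.

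Now fix a policy $\pi$ of the whole tree and a number $\theta\ge0$. Follow $\pi$ until its next action would bring the accumulated reward below $-\theta$, and play zero-reward actions from then on. This shows that
$$\Phi(g_t)\ge\mathbb E^\pi\big[g_t(Y)\mathbf 1\{r^\pi(Y)\ge-\theta\}\big]-\theta.$$
Averaging over an exponential $\theta$ with mean $\tau$ and maximizing over $\pi$ gives $\Phi(g_t)\ge U_t(\text{root})-\tau$.

(iii) Put $\phi_t(x):=\mathbb E\log(\rho+\mathtt{Mix}(x,t))$. Inside $\mathtt{Mix}(x,T)$, the variable $Z_t$ has the law of $\mathtt{Mix}(x,t)$. Round $t$ multiplies the total weight by $\rho+Z_t$. Hence every block policy $\pi$ satisfies
$$\sum_t\log(\rho+Z_t)\ge\sum_t\log(\rho+u_t(\pi))-\log J.$$
Since rewards are nonpositive, $\log(\rho+u_t(\pi))\ge r^\pi(Y^\pi)/\tau+\log(\rho+z(Y^\pi))$.

Let $\beta_y:=\mathbb P[Y^\pi=y,\ y\notin S]$. This is the same in every round, and $\sum_y\beta_y\le\beta$. In round $t$,
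$$\mathbb E\log(\rho+z(Y^\pi))=\sum_yP^\pi(y)\phi_t(y)-\sum_y\beta_y\big(\phi_t(y)-\phi_{t-1}(y)\big).$$
The last sum telescopes in $t$, and $\phi_T-\phi_0\le\log(1+1/\rho)$. With $Y$ denoting the leaf of the block, we obtain
$$\sum_t\phi_t(x)\ge\mathbb E^\pi\Big[\sum_t\phi_t(Y)+\frac T\tau r^\pi(Y)\Big]-\log J-\beta\log\Big(1+\frac1\rho\Big).$$
Iterating over the layers of blocks proves (iii). ∎

### B.2 A strict gain in one segment

Call a nonnegative, nonincreasing sequence $(d_n)_{n\in\mathbb Z}$ *$a$-bounded* if

$$\sum_{j\ge n}d_j^2\le p\,a^2\lambda^n\qquad\text{for all }n\in\mathbb Z.$$

Keep the tree of Section B.1, with $\Lambda$ so large that $t_0:=\lfloor\sigma\Lambda/(\ell\log M)\rfloor\ge1$. Then

$$M^{\ell t_0}\le e^{\sigma\Lambda},\qquad\frac{\Lambda}{\ell t_0}\le2k.\tag{5}$$

Let $v$ and $(f_n)_{n\in\mathbb Z}$ be leaf functions such that $d_n(y):=v(y)-f_n(y)$ is $a$-bounded at every leaf $y$. Thus the $f_n$ are increasingly accurate lower estimates of $v$. We build two kinds of lower estimates of $\Phi(v)$, called *candidates*.

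The first kind is $\Phi(f_n)$, to which we assign *level* $n$.

For the second kind, fix $n$ and put $\alpha:=a\lambda^{n/2}$. For $k<j\le m$ let
$$h_j:=\min\{1,(f_{n+j}-f_n)/\alpha\}.$$
Run $\mathtt{Mix}$ with the rewards $r_{f_n}/\alpha$. As the sequence $(g_t)$, use $t_0$ copies of $h_{k+1}$, then $t_0$ copies of $h_{k+2}$, and so on up to $h_m$. Let $z_j$ be the largest value of $\mathbb E[\mathtt{Mix}_t]$ over the $t_0$ indices that use $h_j$. Define
$$G_{n,j}:=\Phi(f_n)+\alpha(z_j-\tau),$$
and assign it level $n+j-1$.

By Lemma 7(ii) and (3), $G_{n,j}\le\Phi(f_{n+j})$. Let $F_n$ be the supremum of all candidates of level at most $n$. Then

$$\Phi(f_n)\le F_n\le\Phi(f_{n+1})\le\Phi(v).\tag{6}$$

**Lemma 8.** *The errors $D_n:=\Phi(v)-F_n$ satisfy $\sum_{j\ge n}D_j^2\le(p-\zeta)\,a^2\lambda^n$ for all $n$.*

*Proof.* Shift the indices by $n$, and divide all rewards and values by $a\lambda^{n/2}$. This reduces the claim to $n=0$ and $a=\alpha=1$. Suppose that $\sum_{j\ge0}D_j^2>p-\zeta$.

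Let $\pi$ be optimal for $v$, and put $\bar d_j:=\mathbb E^\pi[d_j(Y)]$. Evaluating $\pi$ on $f_j$ and using (6) gives

$$0\le D_j\le\Phi(v)-\Phi(f_j)\le\bar d_j.\tag{7}$$

*Step 1: the errors are nearly constant under $\pi$.* By (7),
$$\sum_{j\ge0}\big[\mathrm{Var}^\pi(d_j)+(\bar d_j-D_j)^2\big]\le\sum_{j\ge0}\big[\mathbb E^\pi[d_j^2]-D_j^2\big]<\zeta.$$
So for all $j\ge0$,

$$\mathbb E^\pi|d_j-\bar d_j|\le\sqrt\zeta,\qquad\bar d_j-D_j\le\sqrt\zeta.\tag{8}$$

By (2), (7) and (8), the shaped rewards satisfy

$$\mathbb E^\pi[r^\pi_{f_0}(Y)]=\Phi(v)-\bar d_0-\Phi(f_0)\ge D_0-\bar d_0\ge-\sqrt\zeta.\tag{9}$$

*Step 2: the mean error falls little in $k$ levels and much in $m$ levels.* Put $\Sigma_n:=\sum_{j\ge n}\bar d_j^2$. Jensen's inequality gives $\Sigma_n\le p\lambda^n$ for all $n$, and (7) gives $\Sigma_0>p-\zeta$. Therefore
$$\bar d_0^2\le\bar d_{-1}^2=\Sigma_{-1}-\Sigma_0\le1/\lambda+\zeta\le1+3/p.$$
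By monotonicity,
$$k\bar d_0^2+k\bar d_k^2\ge\Sigma_0-\Sigma_{2k}\ge p(1-\lambda^{2k})-\zeta\ge2k-\frac{2k^2+1}{p}.$$
Hence $\bar d_0\le1+2/p$ and $\bar d_k\ge1-(2k+4)/p$. Also $m\bar d_m^2\le\Sigma_0\le p$, so $\bar d_m\le1/4$. The mean increments $\bar g_j:=\bar d_0-\bar d_j$ thus satisfy

$$\bar g_k\le\frac{2k+6}{p}\le\rho,\qquad\bar g_m\ge\bar d_k-\frac14\ge\frac12.\tag{10}$$

*Step 3: the mixture cannot lag one level behind throughout.* Let $\psi(t):=\log(\rho+\min(t,1))$. On $[0,\infty)$ this function is nondecreasing and $(1/\rho)$-Lipschitz.

Apply Lemma 7(iii) to the run of $\mathtt{Mix}$ that defines the $G_{0,j}$, and divide by $t_0$. Use Jensen's inequality on the left. On the right use (5), (8), (9) and $f_j-f_0=d_0-d_j$. This gives

$$\sum_{j=k+1}^m\psi(z_j)\ge\sum_{j=k+1}^m\psi(\bar g_j)-\frac{2m\sqrt\zeta}{\rho}-\frac{m\sqrt\zeta}{\tau}-2k\log J-\frac12\log\Big(1+\frac1\rho\Big).\tag{11}$$

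On the other hand, $G_{0,j}$ has level $j-1$. By (7),
$$\Phi(v)-D_{j-1}=F_{j-1}\ge G_{0,j}\ge\Phi(v)-\bar d_0+z_j-\tau.$$
With (8), this gives $z_j\le\bar g_{j-1}+\sqrt\zeta+\tau$. Hence $\psi(z_j)\le\psi(\bar g_{j-1})+(\sqrt\zeta+\tau)/\rho$. Substituting in (11) and telescoping,

$$\psi(\bar g_m)-\psi(\bar g_k)\le\frac{3m\sqrt\zeta}{\rho}+\frac{m\tau}{\rho}+\frac{m\sqrt\zeta}{\tau}+2k\log J+\frac12\log\Big(1+\frac1\rho\Big).$$

Each of the first three terms on the right is at most 1. By (10), the left side is at least $\log(1/(4\rho))$. This contradicts (4). ∎

### B.3 Accumulating the gain

Fix an integer $s$, and let $\Lambda\to\infty$ through multiples of $\ell$. Implicit constants may depend on $s$. Consider a $(K,M,c)$-tree of depth $s\Lambda$ with unknown leaf values in $[0,1]$. By (3) we may assume that it is normalized. Let $v(x)\in[0,1]$ be the true value of node $x$, and put $a_i^2:=(1-\zeta/(2p))^i$.

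**The estimates.** For each node $x$ at height $i\Lambda$ we define numbers $f_n(x)$, by induction on $i$.

- For $n<-i$, set $f_n(x):=0$.
- For $n\ge ik$, set $f_n(x):=v(x)$.
- For $-i\le n<ik$, form the candidates of Section B.2 in the segment of depth $\Lambda$ below $x$, with $a=a_{i-1}$. Estimate each candidate of level in $[-i,n]$ from below, within $\xi'$. Let $f_n(x)$ be the largest estimate, clipped to $[0,1]$.

Here $\xi':=\zeta a_s^2\lambda^{ks}/(4(k+1)s)$, which does not depend on $\Lambda$. Each candidate is estimated at most once, with its own randomness, and the result is stored. Entries are computed only when requested.

To estimate $\Phi(f_n)$, take the median of polynomially many runs of a $(\xi'/2)$-solver. By the definition of $b$, this makes at most $e^{b\Lambda+o(\Lambda)}$ queries to $f_n$. To estimate $G_{n,j}$, read $f_n$ at all leaves of the segment, and average polynomially many runs of each relevant $\mathtt{Mix}_t$. In both cases subtract $\xi'/2$.

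By Hoeffding's inequality, polynomially many runs in $\Lambda$ make each estimate fail with conditional probability at most $e^{-\Lambda^2}$. There are $e^{O(\Lambda)}$ possible estimates, so all of them succeed with probability $1-o(1)$. If one fails, we clip later inputs to $[0,1]$, and the query bounds below still hold.

**Accuracy.** We claim that, when all estimates succeed, $(v(x)-f_n(x))_n$ is $a_i$-bounded at height $i\Lambda$.

For $i=0$ the tail sums vanish when $n\ge0$. When $n<0$ they are at most $|n|\le p\lambda^n$.

Let $i\ge1$. By (6), $F_n=0$ for $n<-i$ and $F_n=v(x)$ for $n\ge ik$, so $f_n(x)=F_n$ at those levels. There are at most $(k+1)s$ other levels. At each of them $F_n-\xi'\le f_n(x)\le F_n$, which raises the squared error by at most $2\xi'$. The sequence $f_n(x)$ is nondecreasing by construction. By Lemma 8, the tail sum at any $n<ik$ is at most
$$(p-\zeta)a_{i-1}^2\lambda^n+2\xi'(k+1)s\le(p-\zeta/2)\,a_{i-1}^2\lambda^n=p\,a_i^2\lambda^n.$$
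For $n\ge ik$ the tail sum is zero. This proves the claim.

**Cost.** We claim that computing $f_n(x)$ at height $i\Lambda$ reads at most

$$\exp\big((ib+n\sigma)\Lambda+o(\Lambda)\big)\tag{12}$$

leaves of the whole tree. For $n<-i$ nothing is read. For $n\ge ik$ we read all of the at most $M^{i\Lambda}\le e^{ik\sigma\Lambda}$ leaves below $x$.

Otherwise $O(1)$ candidates are involved, so it suffices to check each against (12) at its own level. We list the coefficients of $\Lambda$ in the exponent, using induction on $i$.

- Estimating $\Phi(f_n)$ has coefficient at most $b+(i-1)b+n\sigma=ib+n\sigma$.
- For $G_{n,j}$, reading $f_n$ everywhere has coefficient at most $k\sigma+(i-1)b+n\sigma$. Since $j>k$, this is at most $ib+(n+j-1)\sigma$.
- By Lemma 7(i) and (5), the runs of $\mathtt{Mix}$ for $G_{n,j}$ query $f_{n+j'}$, for $j'\le j$, at most $\exp((c+\sigma+(j-j'+1)\sigma)\Lambda+o(\Lambda))$ times. Since $b=c+3\sigma$, the resulting coefficient is at most
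$$c+(j-j'+2)\sigma+(i-1)b+(n+j')\sigma=ib+(n+j-1)\sigma.$$

This proves (12).

**Conclusion.** Return $f_n(\text{root})$ with $n:=-\lceil\zeta s/8\rceil$. Since $1/\lambda\le e^{2/p}$, its squared error is, with probability $1-o(1)$, at most
$$p\,a_s^2\lambda^n\le p\exp\Big(-\frac{\zeta s}{4p}+\frac2p\Big).$$
Given $\xi>0$, fix $s$ so that this is at most $\xi^2$. By (12), the number of queries is at most $\exp((b-\zeta\sigma/8)s\Lambda+o(\Lambda))$.

A tree of any depth $h$ can be padded, by nodes with a single child, to a depth $s\Lambda\le h+s\ell$. Hence
$$\limsup_{h\to\infty}\frac1h\log W(h,\xi)\le b-\frac{\zeta\sigma}{8}\qquad\text{for every }\xi>0.$$
Neither $\zeta$ nor $\sigma$ depends on $\xi$, so this contradicts the definition of $b$. Thus $b\le c$. ∎

## C Proof of the sample complexity (Theorem 3)

**Constants.** Put $\delta_0:=1/(24M'^\Lambda)$ and $R:=\lceil72\log(1/\delta_0)\rceil$, so that $R=O(\Lambda)$. By Theorem 2 we can fix $\Lambda$, depending only on $K,N,L$, such that

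$$3R\,W_{K',M',c}(\Lambda,\xi/12)\le e^{(c+1)\Lambda}\quad\text{for all integers }0\le c\le\lceil\log M'\rceil.\tag{13}$$

Capacity is uniformly continuous on the compact set of $K'\times M'$ stochastic matrices. So there is an $\eta_0>0$ such that moving each row by at most $L\eta_0$ in $\ell_1$ changes the capacity by at most 1. Put $\eta:=\min\{\eta_0,\epsilon/(4H^2)\}$.

**The empirical model.** Regard all samples as drawn in advance. At most $M^{sL\Lambda+1}$ states are reachable from $x_0$ within $sL\Lambda$ steps. By Hoeffding's inequality and a union bound, we can take $n_0=O(\eta^{-2}(H+\log(2/\delta)))$ so that the following holds with probability $1-\delta/2$. At all these states, the empirical mean rewards are within $\eta$ of the true ones, and the empirical transition laws are within $\eta$ in $\ell_1$. Condition on this event.

By backward induction, the empirical and true values $Q_H(x_0,u)$ differ by at most $H(\eta+H\eta)\le\epsilon/2$. The empirical $L$-step laws are within $L\eta$ of the true ones. So every node of ChOP's tree has capacity at most $\mathcal E_L+1$, and Algorithm 1 always has $c\le\mathcal E_L+2$.

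**Consistency.** We claim that $\mathtt{Estimate}(x,n)$ is within $e_{i,n}$ of the value of $x$ with probability at least $1-\delta_0$. This is clear for $i=0$. It holds for $n=0$ because values lie in $[0,H]$.

Otherwise, consider one repetition. Imagine that $f'(y):=\mathtt{Estimate}(y,n)$ is drawn in advance at every leaf of the segment. By induction, with probability at least $11/12$ all calls of index $n-1$ are $2e$-accurate and all $f'(y)$ are $e$-accurate. Then $0\le f'-f\le6e$, so no clipping occurs.

If the solver also succeeds, (3) shows that the recorded number is within $\xi e$ of $\Phi(f')$. It is then within $(1+\xi)e=e_{i,n}$ of the value of $x$. A repetition thus succeeds with probability at least $7/12$, and the median fails with probability at most $\exp(-R/72)\le\delta_0$.

At the root, $e_{s,n}\le\epsilon/2$. The final medians make all $K$ estimates $\epsilon$-accurate, except with a further probability $\delta/2$.

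**Cost.** Let $T(i,n)$ be the largest number of segments read by a call with parameters $i,n$. Let $W$ be the largest query budget used by a solver. Then
$$T(i,n)\le1+R\big(M'^\Lambda\,T(i-1,n-1)+W\,T(i-1,n)\big),$$
so $T(i,n)\le(3RW)^iM'^{\Lambda n}$ by induction.

By (13), $3RW\le e^{(\mathcal E_L+3)\Lambda}$. Put $q_0:=\Lambda\log_2M'$. For the value of $n$ used at the root,
$$M'^{\Lambda n}=2^{nq_0}\le(4H/\epsilon)^{q_0}e^{\xi sq_0}=(4H/\epsilon)^{q_0}e^{s\Lambda}.$$
Hence $T(s,n)\le(4H/\epsilon)^{q_0}e^{(\mathcal E_L+4)s\Lambda}$, where $s\Lambda\le H/L+\Lambda$ and $\mathcal E_L\le L\log K$.

Reading a segment takes at most $Kn_0M^{L\Lambda}$ calls, and there are $O(K\log(2K/\delta))$ runs at the root. The theorem follows with $q:=q_0+5$. ∎

**The upper bounds of Theorem 1.** Stop ChOP if it exceeds the budget of Theorem 3. For (a), take $\gamma=1$ and $\delta=1/3$, then let $H\to\infty$ and afterwards $L\to\infty$.

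For (b), take the least $H$ with $\gamma^H/(1-\gamma)\le\epsilon/4$. Run ChOP with accuracy $\epsilon/4$ and $\delta=\epsilon$. Its estimates are within $\epsilon/2$ of $Q^*(x_0,\cdot)$, so the greedy action is $\epsilon$-optimal. The bound follows from $H=\log(1/\epsilon)/\log(1/\gamma)+O(1)$. For the last assertion of (b), multiply by $\log(1/\gamma)$, let $\gamma\to1$, and then let $L\to\infty$. ∎

**Proof of Corollary 4.** Fix $h$ with $\gamma^h/(1-\gamma)\le\Delta/8$. Extend the event above by $h$ further steps, and also require $2h^2\eta\le\Delta/8$. Whenever a state is read, compute its empirical $h$-step action values exactly. This multiplies the cost by a constant, and the values obtained are within $\Delta/4$ of $Q^*$.

Discard the actions that are more than $\Delta/2$ below the best. All optimal actions survive, and all survivors are $\Delta$-optimal. So the restricted MDP has the same $Q^*$ on the surviving actions, and its $L$-step capacities are at most $\mathcal E_L^\Delta$. Apply the preceding analysis to this MDP. ∎

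## D Proof of the lower bounds (Theorem 1)

The bounds are trivial if $\mathcal E=0$. So fix $0<\theta<\mathcal E$.

**Lemma 9.** *For each $H$ there are a state $x_0$, a random $H$-step policy $\pi$ and a set of states $B_\pi$ such that:*

*(i) $\mathbb P[y\in B_\pi]\le e^{-\theta H}$ for every state $y$;*

*(ii) $\mathbb E[P_H^\pi(x_0,B_\pi)]\to1$ as $H\to\infty$.*

*Proof.* Choose $x_0$ with $\mathcal E_H(x_0)\ge\mathcal EH-1$. Draw $\pi$ from a maximizer $w$ in (1), and let $\nu:=\sum_\pi w(\pi)P_H^\pi(x_0,\cdot)$. Put
$$B_\pi:=\{y:\ \nu(y)>0,\ P_H^\pi(x_0,y)\ge e^{\theta H}\nu(y)\}.$$
Markov's inequality gives (i).

Let $(X_t)$ be a trajectory of $\pi$, and let $I:=\log(P^\pi_H(x_0,X_H)/\nu(X_H))$. Then $\mathbb E[I]\ge\mathcal EH-1$. Statement (ii) says that $\mathbb P[I\ge\theta H]\to1$.

Fix $L$, and record the trajectory at the multiples of $L$ and at time $H$. The record $Y$ is a leaf of a tree of depth $\lceil H/L\rceil$ with at most $M^L$ children per node. The capacity bounds of its levels sum to at most $H\mathcal E_L/L+L\log K$. Take $\mu$ from Lemma 5 for this tree, and put $I':=\log(P^\pi(Y)/\mu(Y))$.

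Write $y_H$ for the last state of a record $y$. Then
$$\mathbb E[(I-I')_+]\le\mathbb E[e^{I-I'}]\le\sum_{y:\,\nu(y_H)>0}\mu(y)\sum_\pi w(\pi)\frac{P_H^\pi(x_0,y_H)}{\nu(y_H)}\le1.$$
Together with Lemma 5, this gives
$$\limsup_{H\to\infty}\mathbb E[(I/H-\mathcal E)_+]\le\mathcal E_L/L-\mathcal E.$$
Since $L$ is arbitrary, the left side is zero. As $\mathbb E[I/H]\ge\mathcal E-1/H$, we conclude that $\mathbb E|I/H-\mathcal E|\to0$, which implies (ii). ∎

Give reward 1 to every action at the states of $B_\pi$, and reward 0 elsewhere. Consider any procedure that queries or visits at most $n$ states. Until it meets $B_\pi$, it behaves exactly as it would under zero rewards, and that behavior is independent of $\pi$. By (i),

$$\mathbb P[\text{the procedure meets }B_\pi]\le n\,e^{-\theta H}.\tag{14}$$

This holds even if the procedure knows $P$ and may query arbitrary states.

**Part (a).** Use the horizon $H+1$, and consider an estimator with budget $n$. Under zero rewards its output exceeds $\epsilon$ with probability at most $1/3$.

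Under the hidden rewards, $V_{H+1}(x_0)\ge P^\pi_H(x_0,B_\pi)$. By (ii) and $\epsilon<1/2$, this exceeds $2\epsilon$ with probability $1-o(1)$. The output then exceeds $\epsilon$ with probability at least $2/3-o(1)$. By (14), $n\ge(1/3-o(1))e^{\theta H}$. Let $\theta\uparrow\mathcal E$.

**Part (b).** Fix $\gamma$, and let $H$ be the largest integer with $\gamma^H\ge16\epsilon/(1-\gamma)^2$. Consider a planner with budget $n$. At every state, the expected gap $V^*-Q^*$ of its action is at most $\epsilon+\epsilon/(1-\gamma)\le2\epsilon/(1-\gamma)$. An agent that calls it afresh at each step therefore has expected return at least
$$V^*(x_0)-\frac{2\epsilon}{(1-\gamma)^2}\ge V^*(x_0)-\frac{\gamma^H}{8}.$$
By (ii), $\mathbb E[V^*(x_0)]\ge\gamma^H/2$ when $\epsilon$ is small.

Choose $H'=H+O(1)$ with $\gamma^{H'}/(1-\gamma)\le\gamma^H/8$. In its first $H'$ steps the agent collects at least $\gamma^H/4$ in expectation. It therefore visits $B_\pi$ during those steps with probability at least $(1-\gamma)\gamma^H/4$. In that time it queries or visits at most $H'(n+1)$ states. By (14),
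$$n+1\ge\frac{1-\gamma}{4H'}\,\gamma^He^{\theta H}=(1/\epsilon)^{\frac{\theta}{\log(1/\gamma)}-1-o(1)}.$$
Letting $\theta\uparrow\mathcal E$ completes the proof of Theorem 1. ∎
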